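\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}
\title{Derivative-free global minimization of statistical averages\\ under ergodicity alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the global minimization of an infinite time average which can be measured only through finite runs. The $\alpha$-DOGS algorithm of Beyhaghi, Alimo and Bewley is known to converge when three conditions hold together: a Hessian bound, a deterministic envelope for the averaging error, and polynomial decay of the uncertainty. We show that the envelope can be dispensed with, and that, after a small modification of the algorithm, each condition separately leads to convergence. In particular, given a Hessian bound or a modulus of continuity for the objective, the modified algorithm converges almost surely for \emph{every} ergodic process, with no rate, variance, independence or uncertainty model. Further, we characterize the classes of objectives that any method can minimize under ergodicity alone. The characterization shows that adaptive sampling never enlarges these classes, whereas randomization does. Finally, the guarantee can be added to an existing method without altering its asymptotic rate.
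\end{abstract}

\section{Introduction}

In this paper, the convergence theorem for the $\alpha$-DOGS algorithm of \cite{BAB} is extended to processes about which nothing is known beyond the convergence of their time averages, and the exact limit of such an extension is determined. The problem is to minimize the truth function
\begin{subequations}\label{eq:problem}
\begin{equation}
f(x)=\lim_{N\to\infty}y(x,N),\qquad y(x,N)=\frac1N\sum_{t=1}^N g(x,t),
\end{equation}
over the box
\begin{equation}
L=\{x\in\mathbb R^n\mid a\le x\le b\},\qquad a<b .
\end{equation}
\end{subequations}
An optimizer reads the sequences $g(x,\cdot)$ term by term, at points of its choice, and reports candidates $\eta^k$. It \emph{converges} if $f(\eta^k)\to f^*=\min_L f$.

The $\alpha$-DOGS algorithm uses regressions $p^k$ of the data and a model $\sigma(x,N)$ of the standard deviation of $y(x,N)$. Theorem~1 of \cite{BAB} states that it converges if all of the following hold.
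\begin{itemize}
\item[(A1)] The Hessians of $f$ and of every $p^k$ have norm at most $2\hat K$.
\item[(A2)] $|y(x,N)-f(x)|\le E(\sigma(x,N))$ for all $x$ and $N$, where $E$ is bounded, continuous and increasing, and $E(0)=0$.
\item[(A3)] $\sigma(x,N)$ is nonincreasing in $N$ and at most $CN^{-\theta}$, where $0<\theta\le1$.
\end{itemize}
As noted in \cite{BAB}, (A2) demands more than ergodicity. Together with (A3), it excludes every nondegenerate IID process, since such a process stays above its mean by a fixed amount for $N$ steps with positive probability.

One class of related results assumes independent samples. For bounded samples, every continuous $f$ can then be minimized \cite{BMS}. Rates are available without knowledge of the smoothness \cite{GVM,BGV}, in a local minimax sense \cite{WBS}, and almost surely for random search \cite{ZS}. Hanneke and Wang \cite{HW} characterize the function classes that can be optimized with a uniformly bounded number of samples. These results rest on concentration inequalities that are uniform in $x$.

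A second class admits dependent or biased samples. The method of \cite{ALB} requires a mixing time common to all $x$. Multi-fidelity methods require an error bound common to all $x$, which is known in \cite{dMG} and unknown in \cite{FGV}. Successive halving needs only convergent measurements \cite{JT}, but for finitely many alternatives. On a continuum, pointwise convergence leaves open that, however long the runs, some point still appears much better than it is.

The closest work under ergodicity alone concerns passive estimation. A regression function can be estimated if a bound on its Lipschitz constant \cite{YGKM} or its variation \cite{MKN} is known, while \cite{MKN} shows, for individual sequences, that finite but unknown variation is not enough. There, the sample locations are given and the target is a single function. In \eqref{eq:problem}, the locations are chosen by the method and the target is any one of possibly many minimizers.

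The present paper establishes the following.
\begin{itemize}
\item[a.] The theorem of \cite{BAB} holds, for the unchanged algorithm, with pointwise convergence in place of (A2) and a sharp logarithmic condition in place of (A3). A modified algorithm converges for every ergodic process if $\hat K$ is known. It converges for every continuous $f$ under either an envelope or a rate (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item[b.] A class of continuous functions can be minimized under ergodicity alone if and only if convergence in some probability measure on $L$ suffices to locate minimizers within the class (Theorem~\ref{thm:char}).
\item[c.] Given a modulus of continuity, any method can be made to converge under ergodicity alone while keeping its almost sure polynomial rates (Theorem~\ref{thm:safe}).
\end{itemize}
Section~\ref{sec:review} recalls $\alpha$-DOGS. Section~\ref{sec:new} describes the modification, named $\alpha$-DOGS(E), and Section~\ref{sec:analysis} proves its convergence. Section~\ref{sec:char} proves the characterization. Section~\ref{sec:results} examines the hypotheses on model problems, Section~\ref{sec:safe} treats methods with known rates, and Section~\ref{sec:conc} concludes.

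\section{Delaunay-based optimization with an error envelope: $\alpha$-DOGS}\label{sec:review}

This section collects the ingredients taken from \cite{BAB,BCB}.

\begin{definition}
Let $S\subset L$ be finite and contain the vertices of $L$. On a simplex of a Delaunay triangulation of $S$ with circumcenter $Z_j$ and circumradius $R_j$, the \emph{remoteness function} $e(x)$ equals $e_j(x)=R_j^2-\|x-Z_j\|^2$.
\end{definition}

It is proved in \cite{BCB} that $e=\max_j e_j$ on $L$. We use three properties.
\begin{itemize}
\item[a.] $e$ vanishes on $S$.
\item[b.] $e(x)+\|x\|^2$ is convex, being a maximum of affine functions.
\item[c.] $e(x)\ge\operatorname{dist}(x,S)^2$. Indeed, if $x=\sum c_iv_i$ in barycentric coordinates of its simplex, then $e(x)=\sum c_i\|v_i-x\|^2$.
\end{itemize}

\begin{definition}
The grid $L_\ell$ consists of the points whose $i$-th coordinate lies in $a_i+2^{-\ell}(b_i-a_i)\{0,\dots,2^\ell\}$ for each $i$. A \emph{quantization} $z_\ell$ of $z\in L$ is a nearest point of $L_\ell$, so that $\|z-z_\ell\|\le\delta_\ell=2^{-\ell-1}\|b-a\|$.
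\end{definition}

Since $a_i$ and $b_i$ are grid coordinates, each coordinate of $z$ is at least as close to that of $z_\ell$ as to $a_i$ or $b_i$. Hence
\begin{equation}\label{eq:reflect}
2z-z_\ell\in L .
\end{equation}

At iteration $k$, let $S^k$ be the set of sampled points and $N^k(x)$ the number of samples at $x\in S^k$. Write $y^k(x)=y(x,N^k(x))$ and $\sigma^k(x)=\sigma(x,N^k(x))$, and let $e^k$ be the remoteness function of $S^k$. A regression $p^k\in C(L)$ is \emph{strict} if $|p^k-y^k|\le\beta\sigma^k$ on $S^k$. Algorithm~\ref{alg:dogs} states the method of \cite{BAB} in this notation.

\begin{algorithm}[ht]
\caption{The $\alpha$-DOGS algorithm of \cite{BAB}.}\label{alg:dogs}
\begin{algorithmic}[1]
\State Fix $\alpha,\alpha^\delta,K,\beta,\gamma>0$, integers $N^0,N^\delta\ge1$, and a level $\ell$. Choose $S^0\subset L_\ell$ containing the vertices of $L$, draw $N^0$ samples at each of its points, and set $k=0$.
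\State Form a strict regression $p^k$. Report a minimizer $\eta^k$ of $y^k+\alpha\sigma^k$ over $S^k$.
\State Let $\bar x$ minimize $s_d=\min\{p^k,2y^k-p^k\}-\alpha\sigma^k$ over $S^k$, and let $z$ minimize $s_c=p^k-Ke^k$ over $L$.
\State (Supplemental sampling.) If $s_c(z)>s_d(\bar x)$ and $N^k(\bar x)<\gamma2^\ell$, draw $N^\delta$ further samples at $\bar x$.
\State (Identifying sampling.) Otherwise, if $z_\ell\notin S^k$, add $z_\ell$ with $N^0$ samples.
\State (Refinement.) Otherwise, replace $(\alpha,K,\ell)$ by $(\alpha+\alpha^\delta,2K,\ell+1)$.
\State Increase $k$ by one and return to step 2.
\end{algorithmic}
\end{algorithm}

\section{Delaunay-based optimization without an error envelope: $\alpha$-DOGS(E)}\label{sec:new}

Strictness forces the regression to follow every measurement, including those that are far from their limits. The modification reverses this dependence.

\begin{definition}
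The \emph{clipped measurement} $\hat y^k(x)$ is the point of the interval $[p^k(x)-\beta\sigma^k(x),\,p^k(x)+\beta\sigma^k(x)]$ nearest to $y^k(x)$. The algorithm $\alpha$-DOGS(E) is Algorithm~\ref{alg:dogs} with any regression $p^k\in C(L)$ allowed, and with $\hat y^k$ in place of $y^k$ in the definitions of $\eta^k$ and $s_d$.
\end{definition}

For strict regressions, the two algorithms coincide. Two other regressions will be used. Enumerate $D=\bigcup_\ell L_\ell$ as $u_1,u_2,\dots$, beginning with the vertices of $L$.

\begin{definition}\label{def:constrained}
A class $\F\subset C(L)$ is \emph{tight} if each subfamily that is uniformly bounded at the vertices of $L$ is equicontinuous. A \emph{constrained regression} in $\F$ is a function $p^k\in\F$ that minimizes, to within $1/(k+1)$,
\[
J^k(p)=\sum_{i:\,u_i\in S^k}2^{-i}\,\frac{|p(u_i)-y^k(u_i)|}{1+|y^k(u_i)|}.
\]
\end{definition}

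Summable weights of this kind are a standard device in the statistics of ergodic processes \cite{Ryabko}. The functions with a given modulus of continuity form a tight class. So do the functions with a given Hessian bound (Lemma~\ref{lem:hess}).

\begin{definition}\label{def:delayed}
Fix integers $1=N_1<N_2<\cdots$. At iteration $k$, let $r=r(k)$ be the largest $r\le k+1$ such that every point of $A=S^k\cap\{u_1,\dots,u_r\}$ has at least $N_r$ samples. For this $r$, let $\varrho=\max_{x\in L}\operatorname{dist}(x,A)$. The \emph{delayed regression} is the Shepard-type average \cite{Shepard}
\[
p^k(x)=\frac{\sum_{u\in A}(2\varrho-\|x-u\|)_+\;y(u,N_r)}{\sum_{u\in A}(2\varrho-\|x-u\|)_+}.
\]
\end{definition}

The value $r=1$ is always admissible, and the denominator is at least $\varrho>0$.

\section{Analysis of $\alpha$-DOGS(E)}\label{sec:analysis}

The analysis is pathwise. In the first assumption, $\sigma$ is only a schedule: the choice $\sigma=N^{-1/2}$ is admissible whatever the true error may be.

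\begin{assumption}\label{as:1}
The function $f$ is continuous. The function $\sigma(x,N)\ge0$ is nonincreasing in $N$ and vanishes only where $y(x,N)=f(x)$. Moreover, $\bar\sigma(N)=\sup_x\sigma(x,N)=o(1/\log N)$.
\end{assumption}

\begin{assumption}\label{as:2}
At least \emph{one} of the following holds.
\begin{itemize}
\item[a.] $y(x,N)\to f(x)$ for each $x\in D$, and the regressions are strict and equicontinuous.
\item[b.] $y(x,N)\to f(x)$ for each $x\in D$, and the regressions are constrained in a tight class that contains $f$.
\item[c.] The regressions are delayed, $\sigma>0$, and $\varepsilon_r=\max_{i\le r}|y(u_i,N_r)-f(u_i)|\to0$.
\end{itemize}
\end{assumption}

\begin{lemma}\label{lem:hess}
The twice differentiable functions on $L$ whose Hessians have norm at most $2\hat K$ form a tight class.
\end{lemma}
\begin{proof}
The functions $\pm p+\hat K\|x\|^2$ are convex, so they attain their maxima at vertices. A bound on $p$ at the vertices therefore bounds $\|p\|_\infty$. On any segment crossing $L$ in direction $i$, the mean value theorem gives a point where $|\partial_ip|\le2\|p\|_\infty/(b_i-a_i)$. Along that segment, $\partial_ip$ varies by at most $2\hat K(b_i-a_i)$. This gives a common Lipschitz constant.
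\end{proof}

\begin{lemma}\label{lem:refine}
There are infinitely many refinement iterations $k_0<k_1<\cdots$. At each of them,
\begin{subequations}\label{eq:key}
\begin{align}
K e^k(x)&\le p^k(x)-\min_Lp^k+\tau_k &&\text{for all }x\in L,\label{eq:key1}\\
\alpha\,\sigma^k(x)&\le p^k(x)-\min_Lp^k+\tau_k &&\text{for all }x\in S^k,\label{eq:key2}
\end{align}
\end{subequations}
where $\alpha,K,\ell$ have their current values and
\[
\tau_k=\omega_k+2K\delta_\ell^2+(\alpha+2\beta)\,\bar\sigma(\lceil\gamma2^\ell\rceil),\qquad
\omega_k=\max_{\|x-x'\|\le\delta_\ell}|p^k(x)-p^k(x')|.
\]
Under Assumption~\ref{as:1}, $\tau_{k_i}-\omega_{k_i}\to0$.
\end{lemma}
\begin{proof}
At a fixed level only finitely many points can be added, and each can receive only finitely many supplemental samples. Hence every level ends with a refinement.

At a refinement, $z_\ell\in S^k$, so $e^k(z_\ell)=0$. Put $z'=2z-z_\ell$, which lies in $L$ by \eqref{eq:reflect}. Convexity of $e^k+\|\cdot\|^2$ gives $2e^k(z)\le e^k(z')+2\delta_\ell^2$. The inequality $s_c(z)\le s_c(z')$ gives $K(e^k(z')-e^k(z))\le\omega_k$. Together these yield
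\[
Ke^k(z)\le\omega_k+2K\delta_\ell^2 .
\]
Thus $s_c(x)\ge s_c(z)\ge\min p^k-\tau_k$ for all $x$, which is \eqref{eq:key1}.

Since step 4 was not taken, either $s_d(\bar x)\ge s_c(z)$ or $N^k(\bar x)\ge\gamma2^\ell$. Clipping ensures that $s_d(\bar x)\ge p^k(\bar x)-(\alpha+2\beta)\sigma^k(\bar x)$. In both cases, therefore, $s_d(\bar x)\ge\min p^k-\tau_k$. As $p^k(x)-\alpha\sigma^k(x)\ge s_d(x)\ge s_d(\bar x)$ on $S^k$, we obtain \eqref{eq:key2}.

At iteration $k_i$ we have $K\delta_\ell^2=O(2^{-i})$, $\alpha=O(i)$ and $\bar\sigma(\lceil\gamma2^\ell\rceil)=o(1/i)$. This proves the last claim.
\end{proof}

\begin{lemma}\label{lem:dense}
Suppose that Assumption~\ref{as:1} holds and that $\max p^k-\min p^k$ is bounded in $k$. Then $S^\infty=\bigcup_kS^k$ is dense in $L$, and $\sigma^k(x)\to0$ for each $x\in S^\infty$. If also $y(x,N)\to f(x)$ at such a point, then $y^k(x)\to f(x)$.
\end{lemma}
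\begin{proof}
Along the refinements, the right sides of \eqref{eq:key} are eventually bounded, while $K$ and $\alpha$ tend to infinity. Density follows from \eqref{eq:key1} and property (c) of the remoteness function. By \eqref{eq:key2} and monotonicity, $\sigma^k(x)\to0$. Finally, either $N^k(x)\to\infty$, or $N^k(x)$ is eventually a constant $N$. In the latter case $\sigma(x,N)=0$, so $y(x,N)=f(x)$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Under Assumptions~\ref{as:1} and \ref{as:2}, $p^k\to f$ uniformly on $L$, and $S^\infty$ is dense.
\end{lemma}
\begin{proof}
An equicontinuous family on $L$ has bounded oscillation, so Lemma~\ref{lem:dense} applies to it. If such a sequence converges to $f$ on a dense set, it converges uniformly.

In case (a), strictness and Lemma~\ref{lem:dense} give $p^k\to f$ on $S^\infty$, which suffices.

In case (b), the $i$-th term of $J^k(f)$ is at most $2^{-i}(1+\|f\|_\infty)$. Hence $J^k(p^k)\le2+\|f\|_\infty$. At each vertex $v$, the convergent sequence $y(v,N)$ is bounded, so $p^k(v)$ is bounded too. By tightness, the $p^k$ are equicontinuous. Lemma~\ref{lem:dense} and dominated convergence now give $J^k(f)\to0$, so $J^k(p^k)\to0$. Each term of $J^k(p^k)$ then tends to zero, and $p^k\to f$ on $S^\infty$.

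In case (c), $p^k(x)$ is a convex combination of measurements taken within $2\varrho$ of $x$. Thus
\[
\|p^k-f\|_\infty\le\varepsilon_{r(k)}+\max_{\|x-x'\|\le2\varrho}|f(x)-f(x')| .
\]
In particular, the $p^k$ are uniformly bounded, and Lemma~\ref{lem:dense} applies. Since $\sigma>0$, it gives $N^k(x)\to\infty$ on the dense set $S^\infty$. Hence $r(k)\to\infty$, each point of $S^\infty$ eventually belongs to $A$, and $\varrho\to0$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:1} and \ref{as:2}, the candidates of $\alpha$-DOGS(E) satisfy
\[
\lim_{k\to\infty}f(\eta^k)=f^* .
\]
\end{theorem}
\begin{proof}
Let $\alpha^k$ be the value of $\alpha$ in step 2 of iteration $k$. By Lemmas~\ref{lem:refine} and \ref{lem:uniform}, $\omega_{k_i}\to0$ and $\tau_{k_i}\to0$. Let $x^*$ minimize $f$, and let $v_i$ be a point of $S^{k_i}$ nearest to $x^*$. Then $v_i\to x^*$, so \eqref{eq:key2} gives $\alpha^{k_i}\sigma^{k_i}(v_i)\to0$.

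For $k_i<k\le k_{i+1}$, we have $\alpha^k=\alpha^{k_i}+\alpha^\delta$ and $\sigma^k(v_i)\le\sigma^{k_i}(v_i)$. Once $\alpha^k\ge\beta$,
\begin{align*}
p^k(\eta^k)&\le\hat y^k(\eta^k)+\alpha^k\sigma^k(\eta^k)\le\hat y^k(v_i)+\alpha^k\sigma^k(v_i)\\
&\le p^k(v_i)+(\alpha^{k_i}+\alpha^\delta+\beta)\,\sigma^{k_i}(v_i).
\end{align*}
The right side tends to $f^*$, and the left side equals $f(\eta^k)+o(1)$.
\end{proof}

\begin{corollary}\label{cor:main}
In (b) and (c) below, $\alpha$-DOGS(E) is run with the schedule $N^{-1/2}$, and the dependence between different points is arbitrary.
\begin{itemize}
\item[a.] The unchanged $\alpha$-DOGS converges under (A1), Assumption~\ref{as:1}, and pointwise convergence of $y(x,N)$ to $f(x)$ on $D$. This contains Theorem~1 of \cite{BAB}.
\item[b.] Suppose that a Hessian bound or a modulus of continuity for $f$ is known, and that $y(x,N)\to f(x)$ almost surely for each $x$. With constrained regressions, $\alpha$-DOGS(E) converges almost surely.
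\item[c.] Let $f$ be any continuous function. With delayed regressions and $N_r=2^{r-1}$, $\alpha$-DOGS(E) converges almost surely if either $\sup_x|y(x,N)-f(x)|\to0$, or
\begin{equation}\label{eq:rate}
\sup_x\EE|y(x,N)-f(x)|\le CN^{-\theta}
\end{equation}
for some unknown $C,\theta>0$. For suitable $N_r$, the rate $N^{-\theta}$ may be replaced by any known $\rho(N)\to0$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), strictness bounds the $p^k$ at the vertices, so they are equicontinuous by Lemma~\ref{lem:hess}. Conditions (A1)--(A3) imply Assumption~\ref{as:1} and pointwise convergence. Part (b) holds because $D$ is countable. In (c), the first alternative gives $\varepsilon_r\to0$ directly. Under \eqref{eq:rate}, $\EE\sum_r\varepsilon_r\le C\sum_r rN_r^{-\theta}<\infty$, so $\varepsilon_r\to0$ almost surely. For a general $\rho$, choose $N_r$ with $\rho(N_r)\le2^{-r}$ for $r\ge2$.
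\end{proof}

\begin{remark}
Part (a) retains from \cite{BAB} a hypothesis on the regressions produced during the run. Parts (b) and (c) have no such hypothesis. The first alternative in (c) follows from (A2) when $\sigma\to0$ uniformly. The second follows from (A3) alone when $\sigma$ bounds the root mean square error, and so covers the Gaussian test problems of \cite{BAB}.
\end{remark}

\section{Analysis of arbitrary sampling methods}\label{sec:char}

Corollary~\ref{cor:main}(b) trades all knowledge of the process for some knowledge of $f$. We now determine exactly what knowledge of $f$ permits this trade.

\begin{definition}
A \emph{field} is a family of real random variables $g(x,t)$ such that, for each $M$, the joint law of $g(x_1,\cdot),\dots,g(x_M,\cdot)$ is a Borel function of $(x_1,\dots,x_M)$. It is \emph{ergodic with truth $f$} if $y(x,N)\to f(x)$ almost surely for each $x$. It is a \emph{mixing field} with truth $f$ if $g(x,t)=\Gamma(x,V(t))$, where $\Gamma$ is Borel, $V$ is stationary and mixing in the sense of ergodic theory, and each $g(x,1)$ is integrable with mean $f(x)$.
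\end{definition}

Mixing fields are ergodic by Birkhoff's theorem. Ergodic fields also allow initial transients, and independent runs at different points.

At step $k$, a \emph{method} chooses a point $x_k\in L$, reads the first unread term of $g(x_k,\cdot)$, and reports $\eta^k\in L$. Its choices are Borel functions of the data read so far and of a random seed independent of the field. It is \emph{deterministic} if it does not use the seed. It receives no uncertainty model.

\begin{definition}\label{def:res}
For a Borel probability measure $\mu$ on $L$, let
\[
d_\mu(f,h)=\int\min\{1,|f-h|\}\,d\mu
\]
be the pseudometric of convergence in measure. A class $\F\subset C(L)$ is \emph{$\mu$-resolvable} if there is a map $\Lambda:\F\to L$ such that
\begin{equation}\label{eq:res}
f_j,f\in\F\ \text{ and }\ d_\mu(f_j,f)\to0\quad\Longrightarrow\quad f(\Lambda(f_j))\to\min_Lf .
\end{equation}
\end{definition}

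Constant sequences show that $\Lambda(f)$ must minimize $f$. Throughout this section, $\F\subset C(L)$ is nonempty and $H=\{H_1,H_2,\dots\}\subset\F$ is dense in $\F$ for the uniform norm. Such a set exists because $C(L)$ is separable.

\begin{algorithm}[ht]
\caption{Nonadaptive minimization over a $\mu$-resolvable class.}\label{alg:random}
\begin{algorithmic}[1]
\State Draw $X_1,X_2,\dots$ independently from $\mu$, and set $M=1$.
\State Extend the runs at $X_1,\dots,X_M$ to $M$ samples each.
\State Let $\hat f_M$ minimize $Q_M(h)=\frac1M\sum_{i\le M}\min\{1,|h(X_i)-y(X_i,M)|\}$ over $\{H_1,\dots,H_M\}$.
\State Adopt $\Lambda(\hat f_M)$ as the candidate, increase $M$ by one, and return to step 2.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:suff}
If $\F$ is $\mu$-resolvable, Algorithm~\ref{alg:random} converges almost surely on every ergodic field with truth $f\in\F$. If $\mu$ is purely atomic, a deterministic method does so.
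\end{lemma}
\begin{proof}
Put $Z_i^N=\sup_{N'\ge N}\min\{1,|y(X_i,N')-f(X_i)|\}$. For fixed $N$, the sequence $(Z_i^N)_i$ is exchangeable, hence stationary. By Birkhoff's theorem, its averages converge almost surely to a limit of mean $\EE Z_1^N$. This limit dominates $\limsup_M\frac1M\sum_{i\le M}Z_i^M$. Since $\EE Z_1^N\to0$ by bounded convergence, $\frac1M\sum_{i\le M}Z_i^M\to0$ almost surely.

Let $\tilde Q_M$ be $Q_M$ with $f(X_i)$ in place of $y(X_i,M)$. We have just shown that $\sup_h|Q_M(h)-\tilde Q_M(h)|\to0$. By Hoeffding's inequality,
\[
\PP\Big(\max_{j\le M}|\tilde Q_M(H_j)-d_\mu(H_j,f)|>\varepsilon\Big)\le2M\exp(-2M\varepsilon^2),
\]
which is summable in $M$. Thus, almost surely, $d_\mu(\hat f_M,f)\le\min_{j\le M}d_\mu(H_j,f)+o(1)\to0$, and \eqref{eq:res} applies.

If $\mu$ is purely atomic, let the $X_i$ list its atoms, and replace the weights $1/M$ by $\mu(\{X_i\})$. Then $\sup_h|Q_M(h)-d_\mu(h,f)|\to0$ almost surely by dominated convergence, and the conclusion follows as before.
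\end{proof}

For the converse, fix a method. We shall extract $\mu$ and $\Lambda$ from its behavior on fields that show different means on different time scales. Fields of this kind are the usual source of negative results for ergodic data \cite{AN,Ryabko}.

\begin{definition}\label{def:plan}
A \emph{plan} is a finite or infinite sequence $h_0,(h_1,T_1),(h_2,T_2),\dots$ with $h_j\in H$ and positive integers $T_j$. Let $V_1,V_2,\dots$ be independent stationary Markov chains, where $V_j(t)$ is uniform on $[0,1]$, is redrawn with probability $1/(2T_j)$ at each step, and is otherwise unchanged. Put
\[
\Delta_j=h_j-h_{j-1},\quad B_j=5\max\{1,\|h_j\|_\infty,\|h_{j-1}\|_\infty\},\quad
q_j=\frac{|\Delta_j|}{B_j-h_{j-1}\operatorname{sign}\Delta_j}.
\]
Define $G_0(x,t)=h_0(x)$ and
\[
G_j(x,t)=\begin{cases}B_j\operatorname{sign}\Delta_j(x)&\text{if }V_j(t)<q_j(x),\\ G_{j-1}(x,t)&\text{otherwise.}\end{cases}
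\]
\end{definition}

The denominator of $q_j$ is at least $4B_j/5$, and $V_j$ is independent of $G_{j-1}$. Therefore
\begin{equation}\label{eq:q}
q_j\le\min\{\tfrac12,|\Delta_j|\},\qquad q_jB_j\le2|\Delta_j|,\qquad \EE G_j(x,t)=h_j(x).
\end{equation}

For a finite plan $w$ ending at index $m$, let $\PP_w$ denote the law of the run of the method on $G_m$. There are countably many pairs $(w,k)$. Choose weights $c(w,k)>0$ with sum one, and define
\begin{equation}\label{eq:mu}
\mu=\sum_{w,k}c(w,k)\,\PP_w(x_k\in\cdot\,),\qquad C(w,T)=\sum_{k\le T}\frac1{c(w,k)} .
\end{equation}
For every Borel $\psi\ge0$, we then have
\begin{equation}\label{eq:dom}
\sum_{k\le T}\EE_w\,\psi(x_k)\le C(w,T)\int\psi\,d\mu .
\end{equation}
At each $x$, the field $G_m$ takes finitely many values. If the method is deterministic, each $x_k$ therefore takes finitely many values, and $\mu$ is purely atomic. Write $d=d_\mu$, and call $\sum_jd(h_j,h_{j-1})$ the \emph{length} of a plan.

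\begin{lemma}\label{lem:limit}
Let an infinite plan have finite length, with $d(h_j,f)\to0$ for some $f\in\F$. Then there is a mixing field $g$ with truth $f$ and the following property. If $w$ is the part of the plan up to index $m$, and $T=T_{m+1}$, then for every Borel set $O$,
\begin{equation}\label{eq:persist}
\PP_g(\eta^T\in O)\ge\tfrac14\,\PP_w(\eta^T\in O)-C(w,T)\sum_{j\ge m+2}d(h_j,h_{j-1}).
\end{equation}
If all members of $\F$ are bounded by $B\ge1$, then $|g|\le5B$.
\end{lemma}
\begin{proof}
The Borel set $L^\circ$ on which $\sum_j|\Delta_j|<\infty$ and $h_j\to f$ has $\mu$-measure one. Fix $x\in L^\circ$. By \eqref{eq:q},
\[
\EE|G_j|\le W:=|h_0|+2\sum_i|\Delta_i|,\qquad \EE|G_j-G_{j-1}|\le q_j(B_j+W)\le(2+W)|\Delta_j| .
\]
So $G_j(x,t)$ converges almost surely and in mean, and its limit has mean $f(x)$. Let $g(x,t)$ be this limit when $x\in L^\circ$ and the limit exists, and let $g(x,t)=f(x)$ otherwise. This is a fixed Borel function of $x$ and $V(t)=(V_j(t))_j$. The process $V$ is mixing, being a product of independent mixing processes. The bound $5B$ follows from the definition of $B_j$.

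Run the method on $G_m$, and let $(x_k,t_k)$, $k\le T$, be the terms read. Then $t_k\le T$, and $x_k\in L^\circ$ almost surely by \eqref{eq:dom}. This run is independent of the chains $V_j$ with $j>m$. The event $\mathcal A$ that $V_{m+1}(t)\ge\frac12$ for all $t\le T$ is thus independent of the run, and
\[
\PP(\mathcal A)\ge\tfrac12\big(1-\tfrac1{2T}\big)^{T-1}\ge\tfrac14 .
\]
Let $\mathcal B$ be the event that $V_j(t_k)<q_j(x_k)$ for some $k\le T$ and $j\ge m+2$. By \eqref{eq:q} and \eqref{eq:dom},
\[
\PP(\mathcal B)\le\sum_{j\ge m+2}\sum_{k\le T}\EE_w\,q_j(x_k)\le C(w,T)\sum_{j\ge m+2}d(h_j,h_{j-1}).
\]
Almost surely on $\mathcal A\setminus\mathcal B$, we have $g(x_k,t_k)=G_m(x_k,t_k)$ for all $k\le T$. By induction on $k$, the runs on $g$ and $G_m$ with the same seed then agree through step $T$. This proves \eqref{eq:persist}.
\end{proof}

The remaining difficulty is that the minimizer preferred by a method may depend on its seed and on its entire history, whereas $\Lambda(f)$ may depend only on $f$. The next proof removes the history by adapting the finite-extension argument of Friedberg's jump inversion \cite{Friedberg}; see \cite{BH,Brattka} for related uses in computable analysis.

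\begin{lemma}\label{lem:nec}
If the method converges in probability on every field produced by Lemma~\ref{lem:limit}, then $\F$ is $\mu$-resolvable for the measure \eqref{eq:mu}.
\end{lemma}
\begin{proof}
\emph{Step 1: replacing laws by points.} Consider the law of $\eta^T$ under $\PP_w$. Split $L$ into $2^n$ congruent closed boxes, keep one of largest mass, and repeat. The retained boxes shrink to a point $\pi(w,T)$, and the $\ell$-th has mass at least $2^{-n\ell}$. Hence the ball of radius $r$ about $\pi(w,T)$ has mass at least some $\kappa(r)>0$ that depends only on $r$ and $L$.

List the open balls with rational center and radius as $O_0,O_1,\dots$, each appearing infinitely often. Let $r_i$ be the radius of $O_i$, and let $2O_i$ be the concentric ball of twice that radius. Then
\begin{equation}\label{eq:heavy}
\pi(w,T)\in O_i\quad\Longrightarrow\quad\PP_w(\eta^T\in2O_i)\ge\kappa(r_i).
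\end{equation}

\emph{Step 2: building a plan.} From a sequence $\phi_0,\phi_1,\dots$ in $H$, we build finite plans $w_i$ ending with $\phi_i$, and numbers $\lambda_i>0$. Start with $w_0=(\phi_0)$ and $\lambda_0=1$.

Stage $i$ \emph{succeeds} if there are $T>i$ and a finite extension $w'$ of $w_i$, possibly $w_i$ itself, such that $w'$ adds length at most $\lambda_i$ and $\pi(w',T)\in O_i$. In that case, take the first such pair in a fixed enumeration. Otherwise the stage \emph{fails}, and we take $w'=w_i$ and $T=i+1$. In both cases, set
\[
\lambda_{i+1}=\min\Big\{\frac{\lambda_i}8,\ \frac{\kappa(r_i)}{32\,C(w',T)}\Big\},
\]
and obtain $w_{i+1}$ by appending $(\phi_{i+1},T)$ to $w'$. The outcome of stage $i$ and the number $\lambda_{i+1}$ depend only on $\phi_0,\dots,\phi_i$.

Call $(\phi_i)$ a \emph{name} of $f\in\F$ if $d(\phi_i,f)\le\lambda_i/8$ for all $i$. For a name, $d(\phi_i,\phi_{i+1})\le\lambda_i/4$. So stage $i$ adds length at most $\lambda_i+(\lambda_i+\lambda_i/4)\le3\lambda_i$, and at most $\lambda_i/4$ if it fails. All later stages together add at most $4\lambda_{i+1}\le\lambda_i/2$. The resulting infinite plan therefore has finite length and converges to $f$ in $d$. Let $g$ be its field from Lemma~\ref{lem:limit}. Two facts follow.
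\begin{itemize}
\item[(S)] If stage $i$ succeeds, then \eqref{eq:persist} and \eqref{eq:heavy} give, for some $T>i$,
\[
\PP_g(\eta^T\in2O_i)\ge\kappa(r_i)/4-4\,C(w',T)\lambda_{i+1}\ge\kappa(r_i)/8 .
\]
\item[(F)] If stage $i$ fails, then each $w_{i'}$ with $i'\ge i$ extends $w_i$ by length at most $\lambda_i$. Hence $\pi(w_{i'},i'+1)\notin O_i$.
\end{itemize}

\emph{Step 3: the map $\Lambda$.} The \emph{canonical} name of $f$ is obtained recursively, by taking for $\phi_i$ the first element of $H$ with $d(\phi_i,f)<\lambda_i/8$. Let $\Lambda(f)$ be a limit point of the sequence $\pi(w_i,i+1)$ built from this name. Since $O_i$ is open, (F) shows that $\Lambda(f)\notin O_i$ whenever stage $i$ fails for this name.

\emph{Step 4: verification.} Suppose that \eqref{eq:res} is false. By compactness, there are $f_j,f\in\F$ with $d(f_j,f)\to0$ and $\Lambda(f_j)\to x$, where $f(x)>\min f$.

We construct a name $(\phi_i)$ of $f$, and infinite sets $I_0\supset I_1\supset\cdots$, such that the canonical name of $f_j$ begins with $\phi_0,\dots,\phi_i$ for all $j\in I_i$. Suppose this is done below $i$, with $I_{-1}=\mathbb N$; then $\lambda_i$ is determined. Choose $H_m$ with $d(H_m,f)<\lambda_i/8$. For all large $j\in I_{i-1}$, we also have $d(H_m,f_j)<\lambda_i/8$, so term $i$ of the canonical name of $f_j$ is one of $H_1,\dots,H_m$. One value $\phi_i$ occurs on an infinite set $I_i\subset I_{i-1}$. Letting $j\to\infty$ in $I_i$ gives $d(\phi_i,f)\le\lambda_i/8$, as required.

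Let $g$ be the field of this name, so that its truth is $f$. Choose a listed ball $O\ni x$ with $\inf_{2O\cap L}f>\min f$. The method converges on $g$, so $\PP_g(\eta^T\in2O)\to0$ as $T\to\infty$. By (S), only finitely many stages with $O_i=O$ succeed. Take one that fails. It fails also for the canonical name of every $f_j$ with $j\in I_i$. Thus $\Lambda(f_j)\notin O$ for infinitely many $j$, which contradicts $\Lambda(f_j)\to x$.
\end{proof}

\begin{theorem}\label{thm:char}
For every nonempty class $\F\subset C(L)$, the following are equivalent.
\begin{itemize}
\item[a.] Some method converges almost surely on every ergodic field with truth in $\F$.
\item[b.] Some method converges in probability on every mixing field with truth in $\F$.
\item[c.] $\F$ is $\mu$-resolvable for some Borel probability measure $\mu$ on $L$.
\end{itemize}
When they hold, the nonadaptive Algorithm~\ref{alg:random} achieves (a). For deterministic methods, the same equivalence holds with $\mu$ purely atomic. If the members of $\F$ are bounded by $B\ge1$, then (b) may be restricted to fields bounded by $5B$.
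\end{theorem}
\begin{proof}
Statement (a) implies (b) because mixing fields are ergodic. Lemma~\ref{lem:nec} shows that (b) implies (c), and Lemma~\ref{lem:suff} shows that (c) implies (a). The deterministic case uses the second part of Lemma~\ref{lem:suff} and the observation after \eqref{eq:dom}. The bounded case uses the last part of Lemma~\ref{lem:limit}.
\end{proof}

For independent noise, the criterion of \cite{HW} is likewise expressed through a sampling distribution. It asks that near-optimal points have uniformly positive mass, and concerns uniform sample bounds rather than convergence.

\section{Results}\label{sec:results}

We now examine the hypotheses on three model problems. The first shows that the known class in Corollary~\ref{cor:main}(b) and the known rate in Corollary~\ref{cor:main}(c) cannot both be given up, even if the averages converge in mean square uniformly in $x$.

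\begin{proposition}\label{prop:parabola}
Suppose that a method converges in probability on every bounded mixing field that has $C^\infty$ truth and is driven by a finite Markov chain. Then there is a mixing field with parabolic truth $f(x)=\|x-a\|^2/\|b-a\|^2$ such that
\[
|g-f|\le2,\qquad \sup_x\EE|y(x,N)-f(x)|^2\to0,\qquad \limsup_{k\to\infty}\PP\big(f(\eta^k)\ge\tfrac12\big)\ge\tfrac1{16}.
\]
\end{proposition}
\begin{proof}
Fix disjoint open balls $U_1,U_2,\dots$ in $L\cap\{f\ge\frac12\}$. We choose indices $1=m_1<m_2<\cdots$ and times $T_j$ recursively. Inside $U_{m_j}$, place $j$ smooth bumps $\psi_{j,1},\dots,\psi_{j,j}\ge0$ with disjoint supports and maximum one. Let $(\iota_j(t),\xi_j(t))$ be independent stationary chains, uniform on $\{1,\dots,j\}\times\{\pm1\}$ and redrawn with probability $1/(2T_j)$ at each step. Put
\[
g_j(x,t)=f(x)+2\sum_{l\le j}\xi_l(t)\,\psi_{l,\iota_l(t)}(x),\qquad g=\lim_jg_j .
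\]

Suppose that $g_{j-1}$ and $m_j$ are given. Each of the $j$ fields $g_{j-1}-2\psi_{j,i}$ has a smooth truth, which is nonnegative outside $U_{m_j}$ and has minimum at most $-1$. Choose $T_j\ge j$ so that $\PP(\eta^{T_j}\in U_{m_j})\ge\frac12$ on each of them. A run of $T_j$ steps samples finitely many balls. We may therefore choose $m_{j+1}$ so that, on each of these fields, the probability of sampling in $\bigcup_{m\ge m_{j+1}}U_m$ within $T_j$ steps is at most $\frac14$.

With probability at least $\frac14$, chain $j$ starts with $\xi_j=-1$ and is not redrawn up to time $T_j$. Given this event and $\iota_j(1)=i$, the field $g$ agrees with $g_{j-1}-2\psi_{j,i}$ up to time $T_j$ outside the later balls. Hence $\PP_g(\eta^{T_j}\in U_{m_j})\ge\frac14(\frac12-\frac14)=\frac1{16}$.

On $U_{m_j}$, the mean square error of $y(x,N)$ is at most $4/j$ for every $N$. For fixed $j$, it tends to zero uniformly on that ball, by the mean ergodic theorem for the $j$ sequences $\xi_j(t)\mathbf 1\{\iota_j(t)=i\}$. Elsewhere it vanishes. Its supremum over $L$ therefore tends to zero.
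\end{proof}

The second problem replaces the Hessian bound by a one-sided bound on the Laplacian. It shows that nonatomic measures are needed in Theorem~\ref{thm:char}.

\begin{proposition}\label{prop:laplace}
Let $n\ge2$, let $R=\|b-a\|$, and let $U$ be a closed ball in the interior of $L$. Let $\F$ consist of the $f\in C(L)$ such that $|f|\le R^2$, the function $f-\|x\|^2$ is superharmonic in the interior of $L$, and $f$ has a global minimizer in $U$. Then a randomized method converges almost surely on every ergodic field with truth in $\F$. Every deterministic method fails to converge in probability on some bounded mixing field with truth in $\F$.
\end{proposition}
\begin{proof}
Let $\mu$ be normalized Lebesgue measure, and let $\Lambda(f)\in U$ minimize $f$. Suppose that $d_\mu(f_j,f)\to0$. By boundedness, $f_j\to f$ in $L^1$. Averaging over small neighborhoods of a minimizer of $f$ gives $\limsup_j\min f_j\le\min f$. For all small $r$, superharmonicity gives
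\[
\min f_j=f_j(\Lambda(f_j))\ge\big(\text{mean of $f_j$ on the ball of radius $r$ about }\Lambda(f_j)\big)-r^2 .
\]
Let $\Lambda(f_j)\to x$ along a subsequence, and then let $r\to0$. We find $f(x)\le\min f$. Thus $\F$ is $\mu$-resolvable.

Now let $\mu$ be carried by points $X_1,X_2,\dots$. Take distinct interior points $u,v$ of $U$, and put $f=\|x-u\|^2$, $h=\|x-v\|^2-R^2$, and
\[
f_j=\min\Big\{f,\ h+\frac1{j^2}\sum_{i\le j}\log\frac R{\|x-X_i\|}\Big\}.
\]
The logarithms are nonnegative on $L$ and superharmonic. So $f_j$ is continuous, $h\le f_j\le f$, and $f_j-\|x\|^2$ is superharmonic. The logarithms also have uniformly bounded integrals, so $f_j\to h$ in $L^1$ for Lebesgue measure. Hence $\min f_j\to\min h$, and since $f_j\ge h$, all minimizers of $f_j$ tend to $v$. In particular, $f_j\in\F$ for large $j$.

However, $f_j(X_i)=f(X_i)$ for $i\le j$, so $d_\mu(f_j,f)\to0$. As $f(v)>\min f$, no map $\Lambda$ satisfies \eqref{eq:res}. Both claims now follow from Theorem~\ref{thm:char}.
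\end{proof}

The third problem shows that $o(1/\log N)$ in Assumption~\ref{as:1} cannot be relaxed to $O(1/\log N)$. Take the parabola of Proposition~\ref{prop:parabola}, exact data $g=f$, and $p^k=f$. Let $\sigma(b,N)=0$, and let $\sigma(x,N)=c/\log(N+1)$ for $x\ne b$. At level $\ell$, no point has more than $N^0+N^\delta+\gamma2^\ell$ samples, while $\alpha$ grows linearly in $\ell$. For large $c$, it follows that $\alpha\sigma^k(x)>1$ at every iteration and every sampled $x\ne b$. Then $\eta^k=b$ for all $k$, although $b$ maximizes $f$.

\section{Application to methods with known convergence rates}\label{sec:safe}

Theorem~\ref{thm:main} gives no rate, whereas several methods cited in the introduction are fast on well-behaved processes. This section shows that the two kinds of guarantee can be combined. Let $\omega$ be nondecreasing with $\omega(0^+)=0$, and let $\F_\omega$ be the class of functions with $|f(x)-f(x')|\le\omega(\|x-x'\|)$.

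\begin{theorem}\label{thm:safe}
For every method, with candidates $\eta^k$, there is a method with candidates $\tilde\eta^k$ such that the following hold on every ergodic field with truth $f\in\F_\omega$.
\begin{itemize}
\item[a.] $f(\tilde\eta^k)\to f^*$ almost surely.
\item[b.] If \eqref{eq:rate} holds for some $C,\theta>0$, and $f(\eta^k)-f^*=o(1/\log k)$ almost surely, then almost surely $\tilde\eta^k=\eta^{k-\lfloor\sqrt k\rfloor}$ for all large $k$.
\end{itemize}
\end{theorem}
\begin{proof}
Give the steps whose index is a perfect square to an auxiliary sampler, and the rest to the original method. Store all samples, so that each of the two reads every sequence from its beginning. In its round $r$, the auxiliary sampler extends its runs at $u_1,\dots,u_r$ to $2^r$ samples. The last round $r$ completed by step $k$ tends to infinity and is at most $\log_2k$.

Let $z=\eta^{k-\lfloor\sqrt k\rfloor}$. Report $z$ if, for every $\ell$ with $L_\ell\subset\{u_1,\dots,u_r\}$,
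\begin{equation}\label{eq:test}
y(z_\ell,2^r)\le\min_{u\in L_\ell}y(u,2^r)+\omega(\delta_\ell)+1/r .
\end{equation}
Otherwise, report a minimizer of a constrained regression in $\F_\omega$ of the measurements $y(u_i,2^r)$, $i\le r$. Reports made before the first round ends are arbitrary.

These regressions converge uniformly to $f$ almost surely, by the argument for case (b) of Lemma~\ref{lem:uniform}. So the values of $f$ at their minimizers tend to $f^*$. For each fixed $\ell$, the measurements on $L_\ell$ converge, so any $z$ satisfying \eqref{eq:test} has $f(z)\le f^*+3\omega(\delta_\ell)+o(1)$. Since $\ell$ is arbitrary, (a) follows.

For (b), put $\varepsilon_r=\max_{i\le r}|y(u_i,2^r)-f(u_i)|$. Then $\EE\sum_r r\varepsilon_r\le C\sum_r r^22^{-\theta r}<\infty$, so $\varepsilon_r=o(1/r)$ almost surely. For every tested $\ell$,
\[
y(z_\ell,2^r)-\min_{u\in L_\ell}y(u,2^r)\le\omega(\delta_\ell)+f(z)-f^*+2\varepsilon_r .
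\]
As $r\le\log_2k$, we have $f(z)-f^*+2\varepsilon_r=o(1/r)$. Hence \eqref{eq:test} holds for all large $k$.
\end{proof}

In particular, under \eqref{eq:rate}, any almost sure polynomial bound on the regret is inherited with the same leading constant.

\section{Conclusions}\label{sec:conc}

This paper shows that the three conditions under which $\alpha$-DOGS was known to converge need not be imposed together. With clipped measurements and a suitable regression, convergence to the global minimum holds in each of the following situations:
\begin{itemize}
\item[a.] The averages converge pointwise, and the regressions are strict and equicontinuous. No change to the algorithm is then needed.
\item[b.] The averages converge pointwise, and a Hessian bound or modulus of continuity for the truth is known.
\item[c.] The truth is continuous, and the averages converge either uniformly, or in mean at a uniform rate that is polynomial or otherwise known.
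\end{itemize}
When nothing beyond ergodicity is known about the process, Theorem~\ref{thm:char} identifies the classes of continuous objectives that can be minimized, both with and without randomization.

No finite-sample rate is claimed for $\alpha$-DOGS(E), and the two regressions of Section~\ref{sec:new} were designed for the proof and have not been tested numerically. Their practical tuning is left for future work.

\end{document}
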